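# LOGARITHMIC FREQUENCY BUDGETS FOR WEAK DIFFUSION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian-kernel U-statistic of a weak diffusion residual can be approximated with finitely many Fourier frequencies. On a scalar periodic class, iid importance sampling is known to need $\Theta(\sqrt{\log n}/\varepsilon^2)$ frequencies for relative accuracy $\varepsilon$, and $\Theta(n/\varepsilon^2)$ to preserve the risk of the exact statistic. This paper determines both budgets without the iid restriction. On the same class, the optimal counts over all unbiased frequency banks are $\Theta(\sqrt{\log(n/\varepsilon)\log(1/\varepsilon)})$ and $\Theta(\log(n/\varepsilon))$. If the class contains a trigonometric polynomial, bias and signed weights cannot improve either order. The lower bounds come from counting sign changes against an oscillating spectrum. We then remove periodicity and identify the leading constant. For bounded Lipschitz fields in dimension $d$ and bandwidth $h$, preserving the exact risk takes $(1+o(1))(\log n/\operatorname{arcosh}(1+h^2))^d/d!$ real features, even if they are chosen adaptively and combined nonlinearly. In one dimension, Fourier features attain this constant.

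## 1 INTRODUCTION

The number of frequencies needed to estimate a diffusion residual depends on how the frequencies are coupled. With iid draws, preserving the mean-square error of the exact estimator takes a number proportional to the sample size $n$. We show that the optimal number over all couplings is logarithmic, for the same target, statistic and model class.

Weak Schedule Deviation (WSD) is a kernel version of the Schedule Deviation of Pfrommer et al. (2025). It measures how far a velocity field is from transporting the interpolation of its own endpoint law. Anonymous (2026) studied a signed U-statistic for $q=\mathrm{WSD}^2$. That paper compares the extra risk $\Delta\mathcal R$ of a random-feature approximation with two scales, $q^2$ and the exact-kernel risk $\mathcal R_\infty$. Its Theorems 1 and 2 give the optimal budgets among iid importance proposals on a scalar periodic class. Dependent features, quadrature, adaptivity, other estimators and general fields are left open there. Table 1 lists the budgets established here.

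Table 1: **Optimal budgets with and without iid sampling.** The first two rows count frequencies on the periodic class. The last two concern all bounded Lipschitz fields at fixed $\varepsilon$, with $\vartheta=\operatorname{arcosh}(1+h^2)$.

| Required precision | iid proposals (Anonymous, 2026) | This paper |
|---|---|---|
| $\Delta\mathcal R\le\varepsilon^2q^2$ | $\Theta(\sqrt{\log n}/\varepsilon^2)$ | $\Theta(\sqrt{\log(n/\varepsilon)\log(1/\varepsilon)})$ |
| $\Delta\mathcal R\le\varepsilon^2\mathcal R_\infty$ | $\Theta(n/\varepsilon^2)$ | $\Theta(\log(n/\varepsilon))$ |
| Exact risk, scalar fields | not treated | $\sim\log n/(2\vartheta)$ frequencies |
| Exact risk, fields on $\mathbb R^d$ | not treated | $\sim(\log n/\vartheta)^d/d!$ real features |

Theorems 1 and 2 prove the first two rows. They show that the two iid lower bounds have different causes. The $\sqrt{\log n}$ cost of signal-relative precision survives every coupling. The linear cost of exact-risk precision does not, and the evaluation cost falls from $O(n^2/\varepsilon^2)$ to $O(n\log(n/\varepsilon))$ with no loss of unbiasedness.

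Theorems 3 and 4 prove the last two rows as sharp thresholds. Slightly above the stated count, the ratio to the exact risk can be made to tend to one uniformly. Slightly below it, the worst-case ratio diverges for every method with that many features.

Quadrature is known to approximate the Gaussian kernel at an exponential rate (Dao et al., 2017; Barnett et al., 2023), and the upper bound in Theorem 2 follows that route. The new results are the matching lower bounds, a relative-error estimate that gives the smaller budget in Theorem 1, and the leading constants. The proofs use a randomly shifted trapezoidal rule (Goda et al., 2022), variation diminishing (Karlin, 1968; Kalai et al., 2010) and scaled Gauss–Hermite rules (Karvonen et al., 2020). Appendix B compares the results with earlier work.

## 2 MODEL, FREQUENCY BANKS, AND PRECISION CRITERIA

We keep the observation model and both criteria of Anonymous (2026), and enlarge the set of frequency designs.

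### 2.1 Noisy rows and the signed estimator

Fix $h,\tau>0$ and put $s=h^2$. For a bounded Lipschitz field $u:\mathbb R^d\to\mathbb R^d$, the data are $n\ge2$ iid copies of
$$X\sim N(0,I_d),\qquad \Delta=u(X)-T,\qquad T\sim N(0,\tau^2I_d)\ \text{ independent of }X .$$
Such rows arise from the stationary Gaussian interpolation and a velocity $a'(t)u(x)$, at a time where $a'=1$. If $a$ vanishes at both ends of the time interval, the flow returns to the identity. The Gaussian law is then the model's own endpoint.

Let $k_h(x,y)=e^{-|x-y|^2/(2s)}$, and let $\pi_s$ be the $N(0,I_d/s)$ density. Then $\nabla_x\nabla_y^\top k_h(x,y)=K(x-y)$, where
$$K(t)=\int\omega\omega^\top\cos(\omega\cdot t)\,\pi_s(\omega)\,d\omega .$$
For a matrix kernel with $H(x,y)^\top=H(y,x)$, and an independent copy $X'$ of $X$, write
$$U[H]=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i^\top H(X_i,X_j)\Delta_j,\qquad q[H]=\mathbb E\,u(X)^\top H(X,X')u(X').$$
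A function of one argument is read as a kernel in $x-y$. The target is $q=q[K]$. The exact estimator is $U_n=U[K]$, and its risk is $\mathcal R_\infty=\mathbb E(U_n-q)^2$.

### 2.2 Banks, periodic class, and criteria

A *bank* of size $m$ is a list $(w_j,\omega_j)_{j\le m}$ of real weights and frequencies, independent of the rows. Its joint law is arbitrary and may depend on $n$, $\varepsilon$ and the class, but not on the unknown field. It defines
$$\widehat K(t)=\sum_{j=1}^m w_j\,\omega_j\omega_j^\top\cos(\omega_j\cdot t),\qquad \widehat U=U[\widehat K],\qquad \widehat q=q[\widehat K].$$
Paired sine and cosine features evaluate $\widehat U$ in $O(nm)$ operations for fixed $d$ (Rahimi & Recht, 2007).

A bank is *unbiased* if $w_j\ge0$ and $\mathbb E\sum_jw_jf(\omega_j)=\int f\pi_s$ for every even Borel $f\ge0$. Importance sampling from a density $\nu$ is the special case of iid frequencies with $w_j=\pi_s(\omega_j)/(m\nu(\omega_j))$.

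The extra risk is $\Delta\mathcal R=\mathbb E(\widehat U-U_n)^2$. For an unbiased bank, $\mathbb E[\widehat U\mid\text{rows}]=U_n$. Hence $\Delta\mathcal R=\mathbb E(\widehat U-q)^2-\mathcal R_\infty$, which is the definition in Anonymous (2026). The two criteria are
$$\text{(S)}\quad\Delta\mathcal R\le\varepsilon^2q^2,\qquad\qquad\text{(R)}\quad\Delta\mathcal R\le\varepsilon^2\mathcal R_\infty .$$

For $d=1$, fix $L,a_-,b>0$. Let $\mathcal G$ be any nonempty set of real $2\pi$-periodic $C^1$ profiles $g(y)=\sum_kc_ke^{iky}$ with
$$c_0=0,\qquad\|g'\|_\infty\le L,\qquad2|c_1|\ge a_- .\tag{1}$$
The periodic class is
$$\mathcal F_n(b)=\{u(x)=g(rx)/r:\ r\ge1,\ g\in\mathcal G,\ q\ge b/n\}.$$
The parameter $r$ is called the carrier.

## 3 TWO SHARP BUDGETS FOR DEPENDENT FREQUENCIES

In both theorems, $c,C>0$ and $n_0$ depend only on $s,\tau,L,a_-,b$. In the statements about arbitrary banks, $c$ also depends on the degree of the trigonometric polynomial. All proofs are in Appendix A.

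Both upper bounds use one construction. Given $P\ge2\pi$ and an integer $J\ge1$, put $\delta=2\pi/P$ and $\Omega=J\delta$. Draw $\theta$ uniformly from $[0,1)$ and set
$$\omega_j=\delta(j+\theta),\qquad w_j=\delta\,\pi_s(\omega_j),\qquad -J\le j<J.\tag{2}$$
Add one frequency $\omega_*$, drawn from $\pi_s$ conditioned on $|\omega|>\Omega$, with weight $w_*=\int_{|\omega|>\Omega}\pi_s$. This *lattice bank* is unbiased and has size $2J+1$.

**Theorem 1** (Signal-relative budget). *Let $n\ge n_0$ and $0<\varepsilon\le1/2$. The smallest size $m_S$ of an unbiased bank satisfying (S) throughout $\mathcal F_n(b)$ obeys*
$$c\sqrt{\log(n/\varepsilon)\log(1/\varepsilon)}\ \le\ m_S\ \le\ C\sqrt{\log(n/\varepsilon)\log(1/\varepsilon)} .$$
*A lattice bank attains the upper bound. If $\mathcal G$ contains a trigonometric polynomial, the lower bound holds for every bank.*

The last condition holds when $\mathcal G$ consists of all profiles satisfying (1). Indeed, every $C^1$ profile has $2|c_1|<4L/\pi$, and the Fejér means of the mean-zero triangular wave with slopes $\pm L$ approach this value.

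**Range and resolution.** Signals above $b/n$ occupy frequencies up to order $\sqrt{\log n}$, and a range $\Omega\asymp\sqrt{\log(n/\varepsilon)}$ makes truncation negligible. The spacing does not have to shrink with $n$, because the aliasing error of a periodic signal is proportional to that signal. Thus $P\asymp\sqrt{\log(1/\varepsilon)}$ serves all carriers, and the budget is of order $\Omega P$.

**Theorem 2** (Exact-risk budget). *Let $n\ge n_0$ and $0<\varepsilon<1$. The smallest size $m_R$ of an unbiased bank satisfying (R) throughout $\mathcal F_n(b)$ obeys*
$$c\log(n/\varepsilon)\ \le\ m_R\ \le\ C\log(n/\varepsilon).$$
*A lattice bank attains the upper bound simultaneously for all scalar fields with $\|u\|_\infty\le\pi L$, with no periodicity or signal cutoff. If $\mathcal G$ contains a trigonometric polynomial, the lower bound holds for every bank. In either case, $m\ge c\log n$ remains necessary for the weaker requirement $\mathbb E(\widehat U-q)^2\le(\log n)\mathcal R_\infty$.*

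**Sign changes limit every coupling.** As a function of the carrier, the rescaled bank target is essentially a sum of $O(m)$ Gaussians. Such a sum crosses the Gaussian smoothing of any nonnegative spectrum at most $O(m)$ times. We apply this to the true spectrum multiplied by $1+\cos\lambda\omega$. Its smoothing oscillates around the true target with relative amplitude $e^{-c\lambda^2}$. A bank that is more accurate than this amplitude must cross it at each oscillation. Relative accuracy $\zeta$ on a carrier interval of length $R$ therefore costs order $R\sqrt{\log(1/\zeta)}$ frequencies, provided $\log(1/\zeta)\lesssim R^2$. Both theorems use $R\asymp\sqrt{\log n}$. Criterion (S) gives $\zeta=\varepsilon$, while (R) forces $\zeta$ to be a negative power of $n$.

## 4 GENERAL FIELDS AND THE FEATURE THRESHOLD

On the class of all bounded Lipschitz fields, the exact-risk budget has an explicit leading constant. Fix $d\ge1$ and $M,L>0$, and put
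$$\mathcal U_d=\{u\in C^1(\mathbb R^d;\mathbb R^d):\|u\|_\infty\le M,\ \|\nabla u\|_\infty\le L\},\qquad\vartheta=\operatorname{arcosh}(1+s).$$
Constants in this section depend only on $s,\tau,M,L,d$.

A *$p$-feature estimator* is a statistic $S+D$ of the following form.

- The term $S$ is any measurable function of the positions $X_1,\dots,X_n$, an independent random seed, and $p$ real linear measurements of $(\Delta_1,\dots,\Delta_n)$. Each measurement may be chosen using the positions, the seed and all earlier measurements.
- The term $D$ is any statistic with $\mathbb ED^2\le(\log n)/n^2$ throughout $\mathcal U_d$. It allows for removing the diagonal of a U-statistic.

This covers adaptively selected frequencies, data-dependent feature maps built from the positions, and nonlinear processing of the feature sums.

**Theorem 3** (Feature threshold). *There are $C,n_0$ such that the following holds for $n\ge n_0$, with $N_\pm=(\log n\pm C\log\log n)/\vartheta$.*

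1. *Some nonadaptive $p$-feature U-statistic with $p\le N_+^d/d!$ has $\Delta\mathcal R\le\mathcal R_\infty/\log n$ throughout $\mathcal U_d$.*
2. *Every $p$-feature estimator with $\mathbb E(S+D-q)^2\le(\log n)\mathcal R_\infty$ throughout $\mathcal U_d$ has $p\ge N_-^d/d!$.*

*Hence, for each fixed $0<\varepsilon<1$, the smallest number of features achieving (R) on $\mathcal U_d$ is*
$$\frac1{d!}\Big(\frac{\log n}{\vartheta}\Big)^d\Big\{1+O\Big(\frac{\log\log n}{\log n}\Big)\Big\}.$$

**The constant reflects boundedness.** The Mercer eigenvalues of $k_h$ under $N(0,1)$ decay with exponent $\operatorname{arcosh}(1+s/2)$ (Rasmussen & Williams, 2006, Section 4.3). That exponent would overstate the budget. A bounded field enters $q$ multiplied by the full Gaussian density, whereas the Mercer operator carries only its square root. The expansion adapted to the full density has the larger exponent $\vartheta$. The proof shows that the noise terms impose no further cost at leading order.

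### 4.1 Fourier banks at the threshold

A frequency supplies two real features. In one dimension, the restriction to Fourier features costs nothing at leading order.

**Theorem 4** (Fourier threshold). *With $C,n_0$ enlarged if necessary, the following holds for $n\ge n_0$.*

1. *Some deterministic bank with positive weights and $m\le N_+^d/2$ has $\Delta\mathcal R\le\mathcal R_\infty/\log n$ throughout $\mathcal U_d$.*
2. *Every bank with $\mathbb E(\widehat U-q)^2\le(\log n)\mathcal R_\infty$ throughout $\mathcal U_d$ has $m\ge N_-^d/(2\,d!)$.*

*Hence, for fixed $0<\varepsilon<1$, the smallest bank achieving (R) on $\mathcal U_d$ has size $\Theta((\log n)^d)$. For $d=1$ its size is*
$$\frac{\log n}{2\operatorname{arcosh}(1+h^2)}+O(\log\log n).$$

At $h=1$ the leading term is about $0.38\log n$. With $M=\pi L$, this bank also serves every field in $\mathcal F_n(b)$.

## 5 DISCUSSION

At fixed tolerance on the periodic class, the two criteria still have different costs once frequencies may be coupled. The gap is between $\sqrt{\log n}$ and $\log n$, so both allow nearly linear evaluation. On general bounded fields, adaptivity and nonlinear processing do not lower the leading constant.

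Three questions remain open. The leading constants on the periodic class are not determined. For $d\ge2$, the two bounds of Theorem 4 differ by a factor $d!$. The periodic lower bounds for biased or signed banks are proved only when $\mathcal G$ contains a trigonometric polynomial.

All results keep the dimension and bandwidth fixed and use nonzero interpolation noise. The lower bounds count features and do not bound the running time of arbitrary algorithms. No experiments are reported.

## A FREQUENCY AND FEATURE BUDGETS: PROOFS

Shared risk and spectral estimates come first, followed by the theorems in order. Constants $c,C$ may change from line to line. Sections A.2–A.5 have $d=1$, and $\phi_t$ denotes the $N(0,t)$ density.

### A.1 Risk bounds for a general kernel

Let $\|H\|_p$ be the $L^p$ norm of $\|H(X,X')\|_{\rm op}$. Put $(Hu)(x)=\mathbb E\,H(x,X')u(X')$ and $\|Hu\|_2^2=\mathbb E|(Hu)(X)|^2$. Periodic fields satisfy $\|u\|_\infty\le\pi L$, so the next lemma applies to them.

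**Lemma A.1.** *If $H$ is bounded and $\|u\|_\infty\le M$, then*
$$q[H]^2+\frac{2\tau^4\|H\|_2^2}{n(n-1)}\ \le\ \mathbb E\,U[H]^2\ \le\ q[H]^2+\frac{C\|Hu\|_2^2}{n}+\frac{C\|H\|_2^2}{n^2}.\tag{3}$$
*Consequently,*
$$\mathbb E\,U[H]^2\le C\Big(\|H\|_1^2+\frac{\|H\|_2^2}{n}\Big),\qquad\frac c{n^2}\le\mathcal R_\infty\le C\Big(\frac qn+\frac1{n^2}\Big).\tag{4}$$

*Proof.* Let $h_1,h_2$ be the canonical projections of the pair kernel $\Delta^\top H(X,X')\Delta'$. Hoeffding's decomposition (Serfling, 1980, Chapter 5) gives
$$\mathbb EU[H]^2=q[H]^2+\frac{4\,\mathbb Eh_1^2}{n}+\frac{2\,\mathbb Eh_2^2}{n(n-1)}.$$
Here $\mathbb Eh_1^2\le\mathbb E(\Delta^\top(Hu)(X))^2\le C\|Hu\|_2^2$ and $\mathbb Eh_2^2\le C\|H\|_2^2$. The term $T^\top H(X,X')T'$ is degenerate and orthogonal to the rest of the pair kernel. Hence $\mathbb Eh_2^2\ge\mathbb E(T^\top HT')^2\ge\tau^4\|H\|_2^2$, which proves (3).

The first part of (4) uses $|q[H]|\le M^2\|H\|_1$ and $\|Hu\|_2\le M\|H\|_2$. For the second, take $H=K$ in (3). Since $q=\int|\mathbb E\,\omega\cdot u(X)e^{i\omega\cdot X}|^2\pi_s$, Cauchy–Schwarz in $\omega$ gives $|(Ku)(x)|^2\le q/s$. □

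Conditioning on the bank and using (3) and Jensen's inequality, we obtain for every bank
$$\Delta\mathcal R\ge\mathbb E(\widehat q-q)^2+\frac{c}{n^2}\,\mathbb E\|\widehat K-K\|_2^2,\qquad\mathbb E(\widehat U-q)^2\ge\mathbb E(\widehat q-q)^2.\tag{5}$$

### A.2 Spectral estimates for periodic fields

Put $v=1/(s+2)$, $\beta=sv\in(0,1)$ and $\kappa=\min\{1-\beta,3\beta/2\}$. Completing the square gives
$$e^{-(\omega-y)^2}\pi_s(\omega)=\sqrt\beta\,e^{-\beta y^2}\phi_v(\omega-2vy).\tag{6}$$
Therefore
$$G(y):=\int\omega^2e^{-(\omega-y)^2}\pi_s(\omega)\,d\omega=\sqrt\beta\,e^{-\beta y^2}(4v^2y^2+v).$$
For $u(x)=g(rx)/r$, the Fourier series of $g$ converges absolutely and $|c_k|\le L$. Thus $\mathbb E[u(X)e^{i\omega X}]=F(\omega)/r$, where
$$F=\sum_{k\ne0}c_ke_k,\qquad e_k(\omega)=e^{-(\omega+kr)^2/2}.$$
It follows that $r^2q=\int\omega^2|F|^2\pi_s$ and $r^2\widehat q=\sum_jw_j\omega_j^2|F(\omega_j)|^2$. Define the even functions
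$$\bar F=\sum_{k\ne0}|c_k|e_k,\qquad\Xi=|F|^2-|c_1|^2(e_1^2+e_{-1}^2).$$

**Lemma A.2.** *Uniformly in $r\ge1$ and $g\in\mathcal G$,*
$$\int\omega^2|\Xi|\,\pi_s\le Ce^{-\kappa r^2}G(r),\qquad \frac{r^2q}{2|c_1|^2}=G(r)\{1+O(e^{-\kappa r^2})\},\tag{7}$$
$$q\asymp e^{-\beta r^2},\qquad\int(1+\omega^2)\bar F^2\pi_s\le Cr^2q.\tag{8}$$

*Proof.* We have $e_je_k=e^{-(j-k)^2r^2/4}e^{-(\omega+(j+k)r/2)^2}$. By (6),
$$\int(1+\omega^2)e_je_k\,\pi_s\le C(j^2+k^2)r^2e^{-E_{jk}r^2},\qquad E_{jk}=\frac{(j-k)^2+\beta(j+k)^2}4\ge\frac{\beta(j^2+k^2)}2 .$$
The pairs $\pm(1,1)$ have $E_{jk}=\beta$, and the pairs $\pm(1,-1)$ have $E_{jk}=1$. All other pairs have $j^2+k^2\ge5$, and together they contribute at most $Cr^2e^{-5\beta r^2/2}$. Since $G(r)\asymp r^2e^{-\beta r^2}$ and $a_-/2\le|c_1|\le L$, this proves (7). It also bounds the integral in (8) by $Cr^2e^{-\beta r^2}$, and gives $q\asymp e^{-\beta r^2}$ for large $r$.

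For bounded $r$ we use the compactness argument of Anonymous (2026, Lemma A.2). The $L$-Lipschitz periodic profiles with $c_0=0$ and $2|c_1|\ge a_-$ form a compact set in the supremum norm, and $q$ is continuous in $(r,g)$. If $q=0$, the Fourier transform of $u\phi_1$ vanishes, so $g=0$, which is excluded. Hence $q$ has a positive minimum on each bounded carrier interval. □

The next lemma shows that translations of the kernel act in proportion to the signal.

**Lemma A.3.** *Let $Z(t)=\mathbb E[u(X)u(X')K(X-X'-t)]$. Uniformly in $r\ge1$, $g\in\mathcal G$ and $t\in\mathbb R$,*
$$|Z(t)|\le Cq\,e^{-ct^2},\qquad|(Ku)(t)|\le C\sqrt q\,e^{-ct^2},\qquad|K(t)|\le Ce^{-ct^2}.$$

*Proof.* The last bound follows from $K(t)=(s^{-1}-t^2s^{-2})e^{-t^2/(2s)}$. For the others, write
$$Z(t)=\frac1{r^2}\int\omega^2F(\omega)F(-\omega)e^{-i\omega t}\pi_s\,d\omega,\qquad(Ku)(t)=\frac1r\int\omega^2F(\omega)e^{-i\omega t}\pi_s\,d\omega .$$
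The integrands are entire. For real $\omega,y$ we have $|F(\omega+iy)|\le e^{y^2/2}\bar F(\omega)$ and $|\pi_s(\omega+iy)|=e^{sy^2/2}\pi_s(\omega)$, and $\bar F$ is bounded. We may therefore move the contour to $\operatorname{Im}\omega=-vt$.

On that line, the exponential factors contribute at most $\exp\{-vt^2+(s+2)v^2t^2/2\}=e^{-vt^2/2}$. The quadratic factor is at most $(1+t^2)(1+\omega^2)$. Now apply (8), directly for $Z$ and after Cauchy–Schwarz for $Ku$. □

### A.3 Error of the lattice bank

**Lemma A.4.** *For the bank (2) and every periodic field,*
$$\Delta\mathcal R\le Ce^{-cP^2}(q+1/n)^2+Ce^{-s\Omega^2/2}.\tag{9}$$
*For every scalar field with $\|u\|_\infty\le\pi L$,*
$$\Delta\mathcal R\le Ce^{-cP^2}+Ce^{-s\Omega^2/2}.\tag{10}$$

*Proof.* Extend (2) to all $j\in\mathbb Z$. Poisson summation for the Schwartz function $\omega^2\pi_s(\omega)e^{i\omega t}$ gives, after taking real parts,
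$$\sum_{j\in\mathbb Z}w_j\omega_j^2\cos(\omega_jt)=K(t)+A(t),\qquad A(t)=\sum_{l\ne0}\cos(2\pi l\theta)\,K(t-lP).$$
Thus $\widehat K-K=A+A_*$, where $A_*$ is the term of $\omega_*$ minus the omitted lattice terms.

The omitted nodes satisfy $|\omega_j|\ge\Omega$, and $\delta\le1$. The sum of $w_j\omega_j^2$ over them is therefore at most $Ce^{-s\Omega^2/4}$. Also $\mathbb E(w_*\omega_*^2)^2=w_*\int_{|\omega|>\Omega}\omega^4\pi_s\le Ce^{-s\Omega^2/2}$. By (4), $\mathbb EU[A_*]^2\le C\,\mathbb E\|A_*\|_\infty^2\le Ce^{-s\Omega^2/2}$.

Let $\Lambda(t)=\sum_{l\ne0}e^{-c(t-lP)^2}$, with $c$ from Lemma A.3. This function is bounded uniformly in $P\ge2\pi$, and it is at most $Ce^{-cP^2/4}$ on $|t|\le P/2$. By Gaussian tail bounds, each of $\Lambda(0)^2$, $\mathbb E\Lambda(X)^2$ and $\mathbb E\Lambda(X-X')^2$ is at most $Ce^{-c'P^2}$. For periodic fields, Lemma A.3 gives
$$|q[A]|\le Cq\,\Lambda(0),\qquad|(Au)(x)|\le C\sqrt q\,\Lambda(x),\qquad|A(t)|\le C\Lambda(t).$$
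By (3), $\mathbb EU[A]^2\le Ce^{-c'P^2}(q^2+q/n+n^{-2})$. Since $\Delta\mathcal R\le2\mathbb EU[A]^2+2\mathbb EU[A_*]^2$, this proves (9). The bound on $|A(t)|$ does not involve $u$, and with (4) it proves (10). □

### A.4 Sign changes and lower bounds

Let $\mathcal S(f)$ be the supremum of all $k$ for which $f$ takes nonzero values of alternating sign at some $y_0<\dots<y_k$. An upper bound on $\mathcal S$ passes to pointwise limits. We use the variation-diminishing property of the Gaussian kernel: $\mathcal S(f*\phi_t)\le\mathcal S(f)$ for bounded piecewise continuous $f$ (Karlin, 1968, Chapter 5).

An *$N$-term sum* is a function $\sum_{i\le N}b_ie^{-a_i(y-x_i)^2}$ with real $b_i,x_i$ and $a_i\ge1$.

**Lemma A.5.** *If $\mu\ge0$ is integrable and $f$ is an $N$-term sum, then $y\mapsto\int e^{-(y-\omega)^2}\mu(\omega)\,d\omega-f(y)$ has at most $2N$ sign changes.*

*Proof.* After rescaling $\mu$ and the $b_i$, the function is $\mu*\phi_{1/2}-\sum_ib_i\phi_{t_i}(\cdot-x_i)$ with $t_i\le1/2$. We may drop zero terms. By a pointwise limit we may also assume $1/2>t_1>\dots>t_N>t_{N+1}:=0$. Define the bounded continuous functions
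$$f_0=\mu*\phi_{1/2-t_1},\qquad f_i=f_{i-1}*\phi_{t_i-t_{i+1}}-b_i\phi_{t_i-t_{i+1}}(\cdot-x_i).$$
Then $f_0\ge0$, and $f_N$ is the function in question.

For small $\iota>0$, the function $f_{i-1}-(b_i/2\iota)\mathbf 1_{[x_i-\iota,x_i+\iota]}$ has constant sign on the indicated interval and equals $f_{i-1}$ elsewhere. It thus has at most $\mathcal S(f_{i-1})+2$ sign changes. Convolving with $\phi_{t_i-t_{i+1}}$ and letting $\iota\to0$ gives $\mathcal S(f_i)\le\mathcal S(f_{i-1})+2$. □

**Lemma A.6.** *There are $R_0,c>0$, depending only on $s$, with the following property. Let $R\ge R_0$ and $e^{-vR^2/5}\le\eta\le9/10$. If a random $N$-term sum $f$ satisfies*
$$\Pr\{|f(y)/G(y)-1|\ge\eta\}\le2/5\qquad\text{for every }y\in[R,2R],$$
*then $N\ge cR\sqrt{\log(1/\eta)}$.*

*Proof.* Put $\lambda=\sqrt{\log(1/\eta)/v}$ and
$$G_\lambda(y)=\int e^{-(y-\omega)^2}\omega^2(1+\cos\lambda\omega)\,\pi_s(\omega)\,d\omega .$$
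For $W\sim N(x,v)$ we have $\mathbb EW^2e^{i\lambda W}=e^{i\lambda x-v\lambda^2/2}\{(x+iv\lambda)^2+v\}$. By (6), at the points $y_j=j\pi/(2v\lambda)$,
$$\frac{G_\lambda(y_j)}{G(y_j)}-1=(-1)^j\sqrt\eta\,\Big(1-\frac{v^2\lambda^2}{4v^2y_j^2+v}\Big).$$
For $y_j\ge R$, the subtracted fraction is at most $\lambda^2/(4R^2)\le1/20$. Moreover $\frac{19}{20}\sqrt\eta\ge\eta$. Hence $G_\lambda-f$ has sign $(-1)^j$ at $y_j$ whenever $|f(y_j)/G(y_j)-1|<\eta$.

Since $v\lambda\ge\sqrt{v\log(10/9)}$, the interval $[R,2R]$ contains at least $v\lambda R/\pi$ consecutive pairs $(y_j,y_{j+1})$ once $R_0$ is large. Each pair gives a sign change with probability at least $1/5$. Some realization therefore has at least $v\lambda R/(5\pi)$ sign changes. Lemma A.5 bounds this number by $2N$. □

Every bank defines the $2m$-term sum
$$\widehat G(y)=\tfrac12\sum_jw_j\omega_j^2\{e^{-(y-\omega_j)^2}+e^{-(y+\omega_j)^2}\}.$$

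**Lemma A.7** (Cost of relative accuracy). *Fix $g\in\mathcal G$. Assume that the bank is unbiased, or that $g$ is a trigonometric polynomial. Let $R\ge R_1$, a sufficiently large constant, and let $0<\zeta\le1/2$. If $\mathbb E(\widehat q-q)^2\le\zeta^2q^2$ for all carriers $r\in[R,2R]$, then*
$$m\ge cR\min\{R,\sqrt{\log(1/\zeta)}\}.$$

*Proof.* Put $c_0=\min\{\kappa/2,v/5\}$. Increasing $\zeta$ preserves the hypothesis. We may thus assume $e^{-c_0R^2}\le\zeta\le1/2$ and prove $m\ge cR\sqrt{\log(1/\zeta)}$.

Let $Q(r)=r^2\widehat q/(2|c_1|^2)$. By Markov's inequality and (7), for each $r\in[R,2R]$,
$$|Q(r)/G(r)-1|\le\tfrac53\zeta+Ce^{-\kappa R^2}$$
outside an event of probability at most $9/25$.

Suppose $g$ is a trigonometric polynomial of degree $D_g$. Then $Q$ is a real linear combination of the functions
$$r\mapsto\exp\{-(\omega_l+jr)^2/2-(\omega_l+kr)^2/2\},\qquad l\le m,\quad1\le|j|,|k|\le D_g .$$
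Each has quadratic coefficient $(j^2+k^2)/2\ge1$. So $f=Q$ is a $4D_g^2m$-term sum.

Suppose instead that the bank is unbiased, and take $f=\widehat G$. Then $Q-f=\sum_jw_j\omega_j^2\Xi(\omega_j)/(2|c_1|^2)$. Unbiasedness and (7) give $\mathbb E|Q(r)-f(r)|\le Ce^{-\kappa R^2}G(r)$. Hence $|Q(r)-f(r)|\le25Ce^{-\kappa R^2}G(r)$ outside an event of probability at most $1/25$.

In both cases, with probability at least $3/5$,
$$|f(r)/G(r)-1|\le\tfrac53\zeta+Ce^{-\kappa R^2}<\tfrac95\zeta .$$
The last step holds for large $R_1$, because $e^{-\kappa R^2}\le\zeta e^{-\kappa R^2/2}$. Apply Lemma A.6 with $\eta=9\zeta/5$. Since $\zeta\le1/2$, we have $\log(1/\eta)\ge\frac17\log(1/\zeta)$. □

**Lemma A.8** (Cost of the noise). *Let $n\ge n_0$ and $\varepsilon\le n^{-2}$. Every bank satisfying (S) or (R) for one periodic field has $m\ge c\log(n/\varepsilon)$.*

*Proof.* Both $q$ and $\mathcal R_\infty$ are bounded, so $\Delta\mathcal R\le C\varepsilon^2$. By (5), $\mathbb E\|\widehat K-K\|_2^2\le Cn^2\varepsilon^2\le C\varepsilon$. For $Y=X-X'\sim N(0,2)$,
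$$\widehat G(y)-G(y)=\mathbb E_Y[(\widehat K-K)(Y)\cos(yY)],$$
so $|\widehat G(y)-G(y)|\le\|\widehat K-K\|_2$.

Take $R^2=\log(1/\varepsilon)/(16\beta)$. On $[R,2R]$ we have $G\ge c\varepsilon^{1/4}$, and hence $\mathbb E(\widehat G/G-1)^2\le C\varepsilon^{1/2}$. For large $n_0$, Markov's inequality verifies the hypothesis of Lemma A.6 with $\eta=\max\{\varepsilon^{1/8},e^{-vR^2/5}\}$. This gives $m\ge c\log(1/\varepsilon)\ge\frac23c\log(n/\varepsilon)$. □

### A.5 The two periodic budgets

Put $R=\sqrt{\log n/(16\beta)}$. By (8), every carrier $r\in[R,2R]$ has $q\ge cn^{-1/4}$. For $n\ge n_0$ these fields belong to $\mathcal F_n(b)$. By Lemma A.8, both lower bounds need only be proved for $\varepsilon>n^{-2}$. In that range, $\log(n/\varepsilon)\le3\log n$.

*Proof of Theorem 1.* On $\mathcal F_n(b)$, inequality (9) gives
$$\Delta\mathcal R/q^2\le Ce^{-cP^2}+Cn^2e^{-s\Omega^2/2}.$$
Take $P=C_1\sqrt{\log(1/\varepsilon)}$ and $J=\lceil C_1P\sqrt{\log(n/\varepsilon)}/(2\pi)\rceil$, so that $\Omega\ge C_1\sqrt{\log(n/\varepsilon)}$. For a large constant $C_1$, the right side is at most $\varepsilon^2$. The size $2J+1$ has the stated order.

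Conversely, (S) and (5) give the hypothesis of Lemma A.7 with $\zeta=\varepsilon$. For $\varepsilon>n^{-2}$, its conclusion is $m\ge c\sqrt{\log(n/\varepsilon)\log(1/\varepsilon)}$. □

*Proof of Theorem 2.* Take $P=C_1\sqrt{\log(n/\varepsilon)}$ and $J=\lceil P^2/(2\pi)\rceil$, so that $\Omega\ge P$. For large $C_1$, inequality (10) and $\mathcal R_\infty\ge c/n^2$ give (R).

Conversely, by (5), both (R) and the weaker requirement imply $\mathbb E(\widehat q-q)^2\le(\log n)\mathcal R_\infty$. For $r\in[R,2R]$, inequality (4) gives $\mathcal R_\infty/q^2\le Cn^{-3/4}$. For large $n$, Lemma A.7 therefore applies with $\zeta=n^{-1/4}$ and gives $m\ge c\log n$. □

### A.6 The feature threshold

Put $B=e^{-\vartheta}$, $\alpha=\tanh(\vartheta/2)$ and $\sigma=\sinh\vartheta$. Then
$$B=\frac{1-\alpha}{1+\alpha},\qquad\sigma=\frac{2\alpha}{1-\alpha^2},\qquad\alpha\sigma=\cosh\vartheta-1=s .$$
Let $\psi_k$ be the orthonormal Hermite functions on $\mathbb R$. Mehler's formula (Szegő, 1975) states
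$$\sum_{k\ge0}B^k\psi_k(x)\psi_k(y)=\{\pi(1-B^2)\}^{-1/2}\exp\Big\{-\frac{\alpha(x^2+y^2)}2-\frac{(x-y)^2}{2\sigma}\Big\}.$$
For a multi-index $a$ of total degree $|a|$, put $\chi_a(x)=\prod_i\psi_{a_i}(x_i/\sqrt\alpha)$. These functions are orthogonal in $L^2(dx)$, with squared norm $\alpha^{d/2}$. Since $\alpha\sigma=s$,
$$k_h(x,y)=\sum_af_a(x)f_a(y),\qquad f_a(x)=\{\pi(1-B^2)\}^{d/4}B^{|a|/2}e^{|x|^2/2}\chi_a(x).\tag{11}$$

Let $V_N=\operatorname{span}\{\chi_a:|a|<N\}$. Its dimension $\binom{N+d-1}d$ lies between $N^d/d!$ and $(N+d)^d/d!$. By the Hermite recurrences, $\partial_i$ and multiplication by $x_i$ map $V_N$ into $V_{N+1}$ with $L^2(dx)$ operator norm at most $C\sqrt N$. Sobolev's inequality and weighted Cauchy–Schwarz then give
$$\|f\|_{L^1(dx)}+\|f\|_\infty\le CN^C\|f\|_{L^2(dx)},\qquad f\in V_N.\tag{12}$$
In particular, (11) can be differentiated term by term.

*Proof of Theorem 3, part 1.* Let $H_N(x,y)=\sum_{|a|<N}\nabla f_a(x)\nabla f_a(y)^\top$ and $H=K-H_N$. For a unit vector $e$ we have $\sum_a(e\cdot\nabla f_a(x))^2=1/s$. By Cauchy–Schwarz, $H$ and $H_N$ have operator norm at most $1/s$ everywhere.

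The factor $e^{|x|^2/2}$ in $f_a$ cancels the density of $X$. So (12) gives
$$\mathbb E|\nabla f_a(X)|\le CB^{|a|/2}\int|x\chi_a+\nabla\chi_a|\,dx\le C(1+|a|)^CB^{|a|/2}.$$
Summing the squares over $|a|\ge N$, we obtain
$$\|H\|_\infty\le C,\qquad\|H\|_1\le CN^CB^N.\tag{13}$$
Take $N$ to be the least even integer above $(\log n+C_2\log\log n)/\vartheta$, with $C_2$ large. Then $\|H\|_1\le C/(n\log^2n)$. Since $\|H\|_2^2\le\|H\|_\infty\|H\|_1$, inequality (4) gives, for large $n$,
$$\Delta\mathcal R=\mathbb EU[H]^2\le\frac C{n^2\log^2n}\le\frac{\mathcal R_\infty}{\log n}.\tag{14}$$

Finally, $U[H_N]=S+D$, where
$$S=\frac{\sum_{|a|<N}\big(\sum_i\Delta_i\cdot\nabla f_a(X_i)\big)^2}{n(n-1)},\qquad|D|\le\frac{\sum_i|\Delta_i|^2}{s\,n(n-1)}.$$
Thus $\mathbb ED^2\le C/n^2$, and $S$ uses $\dim V_N\le N_+^d/d!$ measurements. □

*Proof of Theorem 3, part 2.* Take $N=\lfloor(\log n-C_3\log\log n)/\vartheta\rfloor$, with $C_3$ fixed below. It suffices to rule out $p<\dim V_N$, so assume this inequality.

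*A ball of admissible fields.* For $f\in V_N$, let $u=(f,0,\dots,0)$ and $\tilde f=\partial_1f-x_1f\in V_{N+1}$. With norms in $L^2(dx)$, integration by parts gives
$$\|\tilde f\|^2=\|\partial_1f\|^2+\|x_1f\|^2+\|f\|^2\ge\|f\|^2 .$$
Gaussian integration by parts and (11) give
$$q(u)=\mathbb E[\tilde f(X)\tilde f(X')k_h(X,X')]=C\sum_aB^{|a|}\Big(\int\tilde f\chi_a\,dx\Big)^2\ge cB^N\|f\|^2 .$$
So $q$ is a positive definite quadratic form on these fields. By (12), there is $\rho=cN^{-C}B^N$ such that each of them with $q(u)\le\rho$ lies in $\mathcal U_d$. These constants do not depend on $C_3$.

*A Gaussian prior.* Choose such fields $u_0,\dots,u_p$ orthonormal for $q$. Put $\rho'=\rho/(4(p+1))$ and draw $u=\sqrt{\rho'}\sum_i\xi_iu_i$ with $\xi\sim N(0,I_{p+1})$. Then $q(u)=\rho'|\xi|^2$, and Markov's inequality gives $\Pr\{q(u)\le\rho\}\ge3/4$.

*An unobserved direction.* Condition on the positions and the seed. The vector $W=(\xi,T_1/\tau,\dots,T_n/\tau)$ is standard Gaussian. Each measurement is a linear functional of $W$, chosen using the earlier results. We claim that, given all $p$ results, the projection of $W$ on the span of the $p$ functionals is known, and $W$ is standard Gaussian on the orthogonal complement. This follows by induction on the number of measurements: given the earlier results, the next functional is fixed and reveals at most one further orthogonal coordinate.

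Since $\xi$ has $p+1$ coordinates, the complement contains a unit vector of the form $(e,0)$. Given the results, $S$ is fixed, and $\Gamma=e\cdot\xi$ is standard normal and independent of $\xi-\Gamma e$. Moreover $q(u)=\rho'(\Gamma^2+|\xi-\Gamma e|^2)$. For each real $a$, the set $\{x:|x^2-a|\le1/8\}$ has length at most one, so its Gaussian measure is below $1/2$. Hence $\Pr\{|S-q(u)|>\rho'/8\}\ge1/2$. Intersecting with $\{q(u)\le\rho\}$ gives
$$\mathbb E\big[(S-q(u))^2\,\mathbf 1\{q(u)\le\rho\}\big]\ge\rho'^2/256 .$$

*Comparison with the exact risk.* For $u\in\mathcal U_d$ with $q(u)\le\rho$, the hypothesis, the bound on $\mathbb ED^2$ and (4) give $\mathbb E(S-q)^2\le C(\log n)(\rho/n+n^{-2})$. Therefore $(n\rho)^2\le C(p+1)^2(\log n)(n\rho+1)$. Since $p+1\le\dim V_N\le C(\log n)^d$, this implies
$$n\rho\le C(\log n)^{2d+1}.$$
But the choice of $N$ gives $n\rho\ge c(\log n)^{C_3-C}$. For large $C_3$ and $n$ this is a contradiction.

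The final assertion of the theorem follows because (R) implies a total risk of at most $4\mathcal R_\infty$. □

### A.7 The Fourier threshold

*Proof of Theorem 4, part 1.* Take the even integer $N$ used for (14), enlarging $C_2$ if needed. Let $z_j,\gamma_j$ be the nodes and positive weights of the $N$-point Gauss rule for the weight $e^{-z^2}$. We use three classical facts (Szegő, 1975).

- The rule is symmetric and exact for polynomials of degree less than $2N$.
- The nodes satisfy $z_j^2\le2N$.
- For a polynomial, the integral minus the rule is a positive multiple of its $2N$-th derivative at some point.

By the third fact, the rule does not overestimate any even moment. The same then holds for even power series with nonnegative coefficients. Define the scalar rule
$$\omega_j=z_j\sqrt{2/\sigma},\qquad w_j=\sqrt{\alpha/\pi}\;\gamma_je^{(1-\alpha)z_j^2}.$$
Under this change of variables, $\pi_s(\omega)\,d\omega=\sqrt{\alpha/\pi}\,e^{-\alpha z^2}dz$. Consequently,
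$$\sum_jw_j\le1,\qquad\sum_jw_j\omega_j^2\le\frac1s,\qquad\sum_j\gamma_je^{z_j^2}\le e\sum_j\gamma_je^{(1-\frac1{2N})z_j^2}\le e\sqrt{2\pi N}.\tag{15}$$
For $l=0,1,2$, put
$$\mathcal E_l(t)=\sum_jw_j\omega_j^le^{i\omega_jt}-\int\omega^le^{i\omega t}\pi_s(\omega)\,d\omega .$$
By (15), both terms are bounded by a constant. We show that
$$|\mathcal E_l(t)|\le CN^CB^Ne^{t^2/4}.\tag{16}$$

Let $\mathcal L(f)=\sqrt2\sum_j\gamma_je^{z_j^2}f(\sqrt2z_j)-\int f\,dx$ and $\Phi_t(x)=\exp(-\alpha x^2/2+itx/\sqrt\sigma)$. Then
$$\mathcal E_l(t)=\sqrt{\alpha/(2\pi)}\,\sigma^{-l/2}\,\mathcal L(x^l\Phi_t).$$
Exactness gives $\mathcal L(\psi_k)=0$ for $k<2N$. By (12) and (15), $|\mathcal L(\psi_k)|\le Ck^C$ for $k\ge2N$.

It remains to bound the Hermite coefficients $b_k=\int\Phi_t\psi_k\,dx$. Integrate $\Phi_t$ against the generating function $\sum_k\psi_k(x)z^k/\sqrt{k!}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}$. With $t'=t/\sqrt\sigma$, this gives
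$$\sum_k\frac{b_kz^k}{\sqrt{k!}}=C\exp\Big\{\frac{Bz^2}2+\frac{i\sqrt2\,zt'}{1+\alpha}-\frac{t'^2}{2(1+\alpha)}\Big\},\qquad z\in\mathbb C .$$
With $y=\operatorname{Im}z$, the real part of the exponent satisfies
$$\frac{B|z|^2}2-By^2-\frac{\sqrt2\,yt'}{1+\alpha}-\frac{t'^2}{2(1+\alpha)}\ \le\ \frac{B|z|^2}2+\frac{\alpha t'^2}{2(1-\alpha^2)}\ =\ \frac{B|z|^2}2+\frac{t^2}4,$$
by maximizing the middle two terms over $y$. Cauchy's estimate on $|z|^2=k/B$ and Stirling's formula give $|b_k|\le C(1+k)^{1/4}B^{k/2}e^{t^2/4}$.

By the Hermite recurrence, the coefficients of $x^l\Phi_t$ obey the same bound with a larger power of $1+k$. Its Hermite series thus converges uniformly and in $L^1(dx)$. Applying $\mathcal L$ term by term and summing over $k\ge2N$ proves (16).

The $N(0,2)$ density is proportional to $e^{-t^2/4}$, which cancels the growth in (16). Use (16) on $t^2\le4\vartheta N$ and the constant bound elsewhere. This gives $\mathbb E|\mathcal E_l(Y)|\le CN^CB^N$ for $Y\sim N(0,2)$.

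Now take the $d$-fold tensor product of the rule. By symmetry, each entry of $\widehat K-K$ is a difference of two products of $d$ bounded factors. Corresponding factors differ by some $\mathcal E_l(t_i)$. Telescoping shows that $H=K-\widehat K$ satisfies (13), and (14) follows. Since $N$ is even, no node is zero. Merging $\omega$ with $-\omega$ leaves $N^d/2$ frequencies. □

*Proof of Theorem 4, part 2.* Given the bank,
$$\widehat q=\sum_jw_j\,\big|\mathbb E\,\omega_j\cdot u(X)e^{i\omega_j\cdot X}\big|^2$$
depends on $u$ through $2m$ real linear functionals. By (5), $\mathbb E(\widehat q-q)^2\le(\log n)\mathcal R_\infty$ on $\mathcal U_d$. Repeat the proof of Theorem 3, part 2, with $S=\widehat q$, $p=2m$ and the bank as the seed. The measurements are now linear functionals of $\xi$, and hence of $W$. The conclusion is $2m\ge N_-^d/d!$. □

## B EARLIER WORK AND ATTRIBUTION

**Budgets for kernel statistics.** The closest work is Anonymous (2026). The observation model, the periodic class, both criteria, the profile $q\asymp e^{-\beta r^2}$ and the $n^{-2}$ noise floor are due to that paper. The facts needed here are reproved above. Its lower bounds remain valid for iid proposals.

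Huggins & Mackey (2018) and Choi & Kim (2024) analyze random features for Stein discrepancies and two-sample tests. Eguchi (2026) lowers the first-order variance of a sampled bank by calibrating its weights. Kalinke et al. (2026) give Nyström guarantees for Stein tests. Choi et al. (2026) use trapezoidal approximation and prefix sums to attain minimax testing rates in nearly linear time in fixed dimension. Nearly linear approximation of Gaussian-kernel statistics is therefore known. The present theorems determine the smallest number of features that meets each risk criterion.

**Quadrature.** Gaussian quadrature features appear in Dao et al. (2017). Barnett et al. (2023) split the error of an equispaced grid into aliasing and truncation, as Lemma A.4 does. Their bounds are absolute, and an absolute bound gives only $O(\log(n/\varepsilon))$ under (S). Lemma A.3 supplies the relative bound. The unbiased shifted trapezoidal rule with sampled tails follows Goda et al. (2022). Rescaling Gauss–Hermite nodes to suit a Gaussian kernel follows Karvonen & Särkkä (2018) and Karvonen et al. (2020). The scale used here is chosen so that (16) matches the lower bound.

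**Lower bounds.** Ma et al. (2024) show that approximating Gaussian location mixtures on $[-R,R]$ to accuracy $\eta$ takes order $R\sqrt{\log(1/\eta)}$ components when $\sqrt{\log(1/\eta)}\lesssim R\le\eta^{-c}$. Their proof uses moment matrices, and their approximants are probability mixtures with a common variance. Lemma A.6 has the same order and allows random sums with signed weights and unequal variances.

The heat-flow induction in Lemma A.5 adapts the zero count of Kalai et al. (2010). Counting sign changes after subtracting atoms from a positive source is also used in arXiv:2612.31705 to bound signed Gaussian approximation from below. Comparison with an alternating function goes back to de la Vallée Poussin. The use of a Gaussian prior against adaptive linear measurements is standard in information-based complexity (Traub et al., 1988).
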